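\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\TVD}{TVD}
\DeclareMathOperator{\poly}{poly}

\title{A short proof of convergence for algorithmic stochastic localization on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Algorithmic stochastic localization (ASL) turns estimates of the means of exponentially tilted distributions into samples. Naghdi and Anschuetz recently proved that on the hypercube it converges in total variation distance in polynomially many steps, for every target distribution and every sufficiently accurate estimator. Their proof, like the shorter ones that can be assembled from the diffusion modeling literature, compares the path of the algorithm with that of an ideal process and shows separately that the ideal process localizes.

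Here, we prove the same theorem from one inequality about a single step of the algorithm. The inequality bounds the expected geometric mean of two tilted probabilities, and it follows from $(S-1)^3\geq0$ for $S\geq1$ together with the Gaussian moment generating function. The proof uses no ideal process, stochastic calculus, or information theory. It also lowers the step count of Naghdi and Anschuetz from $O(N^5/\epsilon^4)$ to $\widetilde O(N^2/\epsilon)$, and it remains valid when the Gaussian noise is replaced by coin flips.
\end{abstract}

\tableofcontents

\section{Introduction}

For many high-dimensional distributions, good algorithms for local expectation values are found before good algorithms for sampling. One way to pass from the former to the latter is \emph{algorithmic stochastic localization} (ASL), a discretization of Eldan's process~\cite{Eld13,Eld20} which El Alaoui, Montanari, and Sellke~\cite{EMS22} used to sample from the Sherrington--Kirkpatrick model.

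The main theorem of Naghdi and Anschuetz~\cite[Section~2.2]{NA26} says that this reduction works for every distribution on the hypercube, with no regularity assumption on the mean estimator beyond measurability. Combining it with Barvinok interpolation, they obtain a quasi-polynomial time classical sampler for Gibbs states of the quantum $p$-spin model, conditional on a zero-freeness conjecture.

Here, we give a short and self-contained proof of their convergence theorem, with the same algorithm, hypotheses, and conclusion. The application to Gibbs states uses the theorem as a black box, and we do not address the conjecture on which that application rests.

\subsection{Informal Presentation of Technical Results}

Let $p$ be a distribution on $\{\pm1\}^N$, and let $m(u)$ be the mean of the tilted distribution $p_u(z)\propto e^{u\cdot z}p(z)$. Given an estimator $\hat m$ of $m$, ASL runs a Gaussian random walk $\hat u_0=0,\hat u_1,\ldots,\hat u_K$ with drift $\hat m$ and step size $\delta$ up to time $T=K\delta$. It then rounds $\hat m(\hat u_K)$ randomly to a vertex of the hypercube.

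\begin{theorem}[Convergence of ASL, informal version of Theorem~\ref{thm:main}]
If $\hat m$ is uniformly accurate to within a sufficiently small inverse polynomial in $N$ and $1/\epsilon$, then $\widetilde O(N^2/\epsilon)$ steps of ASL give an output whose law is within $\epsilon$ of $p$ in total variation distance.
\end{theorem}

The proof rests on one estimate (Proposition~\ref{prop:pair}). For any two vertices $x,y$, at Hamming distance $d(x,y)$,
\begin{equation}\label{eq:informal}
    \E\sqrt{p_{\hat u_K}(x)\,p_{\hat u_K}(y)}\leq e^{\eta-Td(x,y)/2}\sqrt{p(x)\,p(y)},
\end{equation}
where $\eta$ is a small error due to discretization and estimation. For $x=y$, this says that $p_{\hat u_K}$ is close to $p$ on average. For $x\neq y$, it says that $p_{\hat u_K}$ rarely gives substantial weight to two different vertices. So $p_{\hat u_K}$ is nearly a point mass at a vertex whose law is nearly $p$, and rounding its mean finds that vertex.

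To prove Eq.~\eqref{eq:informal} we compute the effect of one step. The only obstacle is the normalizing constant $S$ in the denominator of the new tilted distribution. After centering we have $S\geq1$, so $1/S$ lies below its second-order Taylor polynomial at $1$. This leaves only Gaussian averages of exponentials of linear functions, which are explicit.

\paragraph{Prior work in the diffusion modeling literature.}
The proof in~\cite{NA26} shows that the exact process localizes using It\^o calculus and a matrix differential inequality. It then compares the exact and approximate path laws using Girsanov's Theorem, as in~\cite{CCLL23,Kel26}, and treats the rounding in Wasserstein distance.

The simplest alternative we know of starts from the discrete-time analysis of Reeves and Pfister~\cite[Theorem~1]{RP25}, which gives the same relative entropy bound as the Girsanov step; see~\cite{Wai26} for a refined bound of this type. Reeves and Pfister introduce a comparison process built from a hidden sample, prove that it is Markov, express the relative entropy of the path laws through mutual information, and invoke the I-MMSE identity~\cite{GSV05} and monotonicity of the minimum mean-square error. To reach the theorem of~\cite{NA26}, one must add Pinsker's inequality, a localization estimate for the comparison process, and a rounding step. In our proof, Eq.~\eqref{eq:informal} replaces all of this except the rounding step, which is a union bound.

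Neither a logarithmic time horizon nor a step count linear in $1/\epsilon$ is a new phenomenon. For the former on the hypercube, see~\cite[Lemma~7.43]{DLSS26} and~\cite[Section~4.1]{ADH26}; for the latter in denoising diffusion models, see~\cite{LY24}.

\paragraph{Prior work on test functions.}
The function in Eq.~\eqref{eq:informal} comes from the theory of quantum non-demolition measurement. Cardona, Sarlette, and Rouchon~\cite{CSR18}, \cite[Lemma~2.1]{CSR19} use It\^o's formula to show that geometric means of distinct populations decay exponentially in expectation under the exact dynamics. A discrete-time counterpart for exact quantum trajectories appears in~\cite{BGP24}. Our sum over pairs of vertices is akin to the union--Bhattacharyya bound of coding theory. Studying an Euler scheme through test functions is the classical weak-error approach~\cite{TT90}, and posterior expectations serve as test functions for continuous-time diffusion samplers in~\cite{GMRR26}. What we add is an elementary proof of the decay directly for the discretized process with inexact drift, and the observation that this one bound yields the whole convergence theorem.

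\subsection{Discussion}

Our argument uses the uniform accuracy of $\hat m$, which is the hypothesis of~\cite{NA26}. Path comparison arguments such as~\cite{RP25} need accuracy only in mean square along the ideal process, and their discretization error has a better dependence on $N$. They therefore remain preferable for learned estimators. On the other hand, our argument barely depends on the law of the noise. It applies to coin flips (Remark~\ref{rem:coins}), for which the path laws of the algorithm and of the Gaussian ideal process are mutually singular.

\section*{AI Usage Statement}

This note, including its proofs, was written by an AI model. Ideas taken from earlier work are attributed above.

\section{Convergence of Algorithmic Stochastic Localization}

We begin by fixing notation. Let $p$ be any distribution on $\{\pm1\}^N$, not necessarily of full support. For $u\in\R^N$, the \emph{tilted distribution} and its mean are
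\begin{equation}
    p_u(z):=\frac{e^{u\cdot z}p(z)}{\sum_{w\in\{\pm1\}^N}e^{u\cdot w}p(w)},
    \qquad
    m(u):=\sum_{z\in\{\pm1\}^N}p_u(z)\,z.
\end{equation}
We write $\norm{\cdot}$ for the Euclidean norm, $d(x,y)=(N-x\cdot y)/2$ for the Hamming distance, $\mathcal L(\cdot)$ for the law of a random variable, and $\TVD(p,q)=\sum_z(q(z)-p(z))_+$ for the total variation distance.

\begin{defn}[Algorithmic stochastic localization]\label{def:asl}
Let $\hat m:\R^N\to[-1,1]^N$ be measurable and satisfy
\begin{equation}\label{eq:accuracy}
    \frac{1}{\sqrt N}\sup_{u\in\R^N}\norm{\hat m(u)-m(u)}\leq\rho.
\end{equation}
For a step size $\delta>0$ and a time horizon $T=K\delta$, with $K$ a positive integer, set
\begin{equation}
    \hat u_0=0,\qquad \hat u_{k+1}=\hat u_k+\delta\,\hat m(\hat u_k)+W_k\quad(0\leq k<K),
\end{equation}
where the $W_k\sim\mathcal N(0,\delta I_N)$ are independent. The output is $R(\hat m(\hat u_K))$. Here, for $c\in[-1,1]^N$, the \emph{randomized rounding} $R(c)\in\{\pm1\}^N$ has independent coordinates with means $c_i$.
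\end{defn}

We will show that:
\begin{enumerate}
    \item A sample from $p_{\hat u_K}$ has law close to $p$.
    \item With high probability, this sample equals the output.
\end{enumerate}
Section~\ref{sec:pair} proves the estimate behind both statements, and Section~\ref{sec:main} deduces them.

\subsection{Decay of geometric means of tilted probabilities}\label{sec:pair}

\begin{prop}[Decay of geometric means]\label{prop:pair}
Suppose that $24N\delta\leq1$, and let $\eta:=2NT\rho+48^2N^2T\delta$. For all $x,y\in\{\pm1\}^N$,
\begin{equation}
    \E\sqrt{p_{\hat u_K}(x)\,p_{\hat u_K}(y)}\leq e^{\eta-Td(x,y)/2}\sqrt{p(x)\,p(y)}.
\end{equation}
\end{prop}

\begin{proof}
Let $h(u):=\sqrt{p_u(x)p_u(y)}$ and $a:=(x+y)/2$, so that $\norm{a}^2=N-d(x,y)$. Fix $u$ and abbreviate $m=m(u)$ and $\hat m=\hat m(u)$. One step of the algorithm takes $u$ to $u+v$, where $v\sim\mathcal N(\delta\hat m,\delta I_N)$. By the definition of the tilt and Jensen's inequality,
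\begin{equation}
    h(u+v)=h(u)\,\frac{e^{(a-m)\cdot v}}{S},
    \qquad
    S:=\E_{z\sim p_u}\,e^{(z-m)\cdot v}\geq1.
\end{equation}
The inequality $(S-1)^3\geq0$ rearranges to $1/S\leq3-3S+S^2$. Therefore
\begin{equation}\label{eq:cubic}
    \E\,h(u+v)\leq h(u)\,(3M_0-3M_1+M_2),
    \qquad
    M_j:=\E\big[e^{(a-m)\cdot v}S^j\big].
\end{equation}

To compute $M_j$ for $j=0,1,2$, draw $z_1,z_2\sim p_u$ independently of each other and of $v$, and let $b_j:=a-m+\sum_{l=1}^j(z_l-m)$. Averaging over the Gaussian $v$ gives
\begin{equation}\label{eq:mgf}
    M_j=\E\,e^{b_j\cdot v}=\E\,e^{\delta\xi_j},
    \qquad
    \xi_j:=b_j\cdot\hat m+\tfrac12\norm{b_j}^2.
\end{equation}
The vectors $z_l-m$ are independent and centered, with $\E\norm{z_l-m}^2=N-\norm{m}^2$, so
\begin{equation}
    \E\,\xi_j=\xi_0+\tfrac j2\big(N-\norm{m}^2\big).
\end{equation}
Moreover, $b_j\in[-6,6]^N$, so $|\delta\xi_j|\leq24N\delta\leq1$. As $1+s\leq e^s\leq1+s+s^2$ for $|s|\leq1$,
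\begin{equation}
\begin{aligned}
    3M_0-3M_1+M_2
    &\leq1+\delta\Big[\xi_0-\tfrac12\big(N-\norm{m}^2\big)\Big]+4(24N\delta)^2\\
    &=1+\delta\Big[(a-m)\cdot(\hat m-m)-\tfrac12\big(N-\norm{a}^2\big)\Big]+(48N\delta)^2\\
    &\leq\exp\Big(\delta\Big[2N\rho-\tfrac12d(x,y)+48^2N^2\delta\Big]\Big),
\end{aligned}
\end{equation}
where the last line uses $\norm{a-m}\leq2\sqrt N$ and Eq.~\eqref{eq:accuracy}. This factor does not depend on $u$. Applying Eq.~\eqref{eq:cubic} conditionally on $\hat u_k$ for each of the $K=T/\delta$ steps, and noting that $h(0)=\sqrt{p(x)p(y)}$, proves the claim.
\end{proof}

\subsection{Randomized rounding recovers a sample}\label{sec:main}

We can now prove the theorem of Naghdi and Anschuetz. Their statement also assumes that $m$ is continuous, which holds automatically.

\begin{theorem}[Convergence of ASL~{\cite[Section~2.2]{NA26}}]\label{thm:main}
For every $N$ and $\epsilon>0$ there are $T,\delta,\rho>0$, with $T$, $\delta^{-1}$, $\rho^{-1}$, and the integer $K=T/\delta$ all at most $\poly(N,1/\epsilon)$, such that for every $p$ and every $\hat m$ as in Definition~\ref{def:asl},
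\begin{equation}
    \TVD\big(p,\mathcal L(R(\hat m(\hat u_K)))\big)\leq\epsilon.
\end{equation}
In particular, a polynomial-time algorithm for estimating tilted means to inverse-polynomial accuracy gives a polynomial-time sampler with inverse-polynomial error in total variation distance.
\end{theorem}

\begin{proof}
Assume that $24N\delta\leq1$. Given $\hat u_K$, draw $Z\sim p_{\hat u_K}$ and the output $\hat Z:=R(\hat m(\hat u_K))$ independently. Then
\begin{equation}
    \TVD\big(p,\mathcal L(\hat Z)\big)
    \leq\underbrace{\TVD\big(p,\mathcal L(Z)\big)}_{\mathrm{(I)}}
    +\underbrace{\PP\big(\hat Z\neq Z\big)}_{\mathrm{(II)}}.
\end{equation}

Proposition~\ref{prop:pair} with $x=y$ reads $\PP(Z=x)\leq e^\eta p(x)$. Hence $\PP(Z=x)-p(x)\leq(1-e^{-\eta})\PP(Z=x)$, and summing the positive parts gives $\mathrm{(I)}\leq\eta$.

For $\mathrm{(II)}$, condition on $\hat u_K=u$ and again write $m=m(u)$ and $\hat m=\hat m(u)$. The $i$th coordinates of $\hat Z$ and $Z$ differ with probability $(1-\hat m_im_i)/2$. By a union bound and Eq.~\eqref{eq:accuracy},
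\begin{equation}
    \PP\big(\hat Z\neq Z\mid\hat u_K=u\big)
    \leq\frac{N-\hat m\cdot m}{2}
    \leq\frac{N\rho}{2}+\frac{N-\norm{m}^2}{2}
    =\frac{N\rho}{2}+\sum_{x\neq y}d(x,y)\,p_u(x)p_u(y),
\end{equation}
where the sum is over ordered pairs. Each summand is at most $N\sqrt{p_u(x)p_u(y)}$. Proposition~\ref{prop:pair} and the inequality $\sqrt{p(x)p(y)}\leq(p(x)+p(y))/2$ thus give
\begin{equation}\label{eq:II}
    \mathrm{(II)}
    \leq\frac{N\rho}{2}+Ne^\eta\sum_xp(x)\sum_{y\neq x}e^{-Td(x,y)/2}
    =\frac{N\rho}{2}+Ne^\eta\Big[\big(1+e^{-T/2}\big)^N-1\Big].
\end{equation}

We may assume that $\epsilon\leq1$, and choose
\begin{equation}\label{eq:params}
\boxed{
    T=2\ln\frac{8N^2}{\epsilon},\qquad
    \rho=\frac{\epsilon}{8NT},\qquad
    K=\left\lceil\frac{2^{14}N^2T^2}{\epsilon}\right\rceil,\qquad
    \delta=\frac TK.
}
\end{equation}
Then $T\geq1$, $24N\delta\leq1$, and $\eta\leq\epsilon/4+9\epsilon/64<2\epsilon/5$, so $e^\eta<2$. The bracket in Eq.~\eqref{eq:II} is at most $e^{\epsilon/(8N)}-1\leq\epsilon/(4N)$. Altogether,
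\begin{equation}
    \mathrm{(I)}+\mathrm{(II)}\leq\frac{2\epsilon}{5}+\frac{\epsilon}{16}+\frac{\epsilon}{2}<\epsilon.
\end{equation}
Finally, the algorithm evaluates $\hat m$ at $K+1$ points, and otherwise uses $O(NK)$ arithmetic operations and scalar random draws. This gives the statement about running time.
\end{proof}

We close with two by-products.

\begin{remark}[Wasserstein distance]
The hypercube has diameter $2\sqrt N$, so a maximal coupling gives $\operatorname{W}_2^2\leq4N\TVD$. For $\epsilon\leq 1$, using Eq.~\eqref{eq:params} with $\epsilon^2/(4N)$ in place of $\epsilon$ therefore gives error $\epsilon$ in $\operatorname{W}_2$ after $\widetilde O(N^3/\epsilon^2)$ steps. The corresponding count in~\cite{NA26} is $O(N^5/\epsilon^8)$.
\end{remark}

\begin{remark}[Coin flips suffice]\label{rem:coins}
Suppose that the $W_k$ are instead uniform on $\{\pm\sqrt\delta\}^N$. The law of the noise entered only in Eq.~\eqref{eq:mgf}, where each factor $e^{s^2/2}$, with $s$ a coordinate of $\sqrt\delta\,b_j$, now becomes $\cosh s$. Since $e^{s^2/2-s^4/12}\leq\cosh s\leq e^{s^2/2}$, the upper bounds on $M_0$ and $M_2$ are unchanged. As $b_1\in[-4,4]^N$, the lower bound on $3M_1$ drops by at most $64N\delta^2$. Thus $\eta$ grows by $64NT\delta\leq\epsilon/256$ and stays below $2\epsilon/5$, so Theorem~\ref{thm:main} holds with the same parameters.
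\end{remark}

\begin{thebibliography}{GMRR26}

\bibitem[ADH26]{ADH26}
N.~Anari, A.~Das, and A.~Haqi.
Parallel sampling from the Ising $p$-spin model.
arXiv:2607.12348, 2026.

\bibitem[BGP24]{BGP24}
T.~Benoist, L.~Greggio, and C.~Pellegrini.
Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements.
arXiv:2407.18864, 2024.

\bibitem[CCLL+23]{CCLL23}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R.~Zhang.
Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions.
In \emph{ICLR}, 2023. arXiv:2209.11215.

\bibitem[CSR18]{CSR18}
G.~Cardona, A.~Sarlette, and P.~Rouchon.
Exponential stochastic stabilization of a two-level quantum system via strict Lyapunov control.
arXiv:1803.07542, 2018.

\bibitem[CSR19]{CSR19}
G.~Cardona, A.~Sarlette, and P.~Rouchon.
Exponential stabilization of quantum systems under continuous non-demolition measurements.
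arXiv:1906.07403, 2019.

\bibitem[DLSS26]{DLSS26}
E.~Davies, H.~Lee, J.~S.~Sandhu, and J.~Shi.
Potential Hessian ascent III: Sampling the Sherrington--Kirkpatrick model at $\beta<1/2$.
arXiv:2605.03718, 2026.

\bibitem[Eld13]{Eld13}
R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\emph{Geometric and Functional Analysis} 23, 2013.

\bibitem[Eld20]{Eld20}
R.~Eldan.
Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation.
\emph{Probability Theory and Related Fields} 176, 2020.

\bibitem[EMS22]{EMS22}
A.~El~Alaoui, A.~Montanari, and M.~Sellke.
Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization.
In \emph{FOCS}, 2022.

\bibitem[GMRR26]{GMRR26}
G.~Giapitzakis, A.~Moitra, A.~Risteski, and D.~Rohatgi.
Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses.
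arXiv:2611.23617, 2026.

\bibitem[GSV05]{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u.
Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Transactions on Information Theory} 51, 2005.

\bibitem[Kel26]{Kel26}
J.~Kellermann.
Total variation guarantees for sampling with stochastic localization.
arXiv:2603.29555, 2026.

\bibitem[LY24]{LY24}
G.~Li and Y.~Yan.
$O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions.
arXiv:2409.18959, 2024.

\bibitem[NA26]{NA26}
S.~Naghdi and E.~R.~Anschuetz.
An (almost) efficient classical algorithm for sampling from typical Gibbs states.
arXiv:2609.40250, 2026.

\bibitem[RP25]{RP25}
G.~Reeves and H.~D.~Pfister.
Information-theoretic proofs for diffusion sampling.
arXiv:2502.02305, 2025.

\bibitem[TT90]{TT90}
D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic differential equations.
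\emph{Stochastic Analysis and Applications} 8, 1990.

\bibitem[Wai26]{Wai26}
M.~J.~Wainwright.
Denoising growth complexity: Data geometry and certified schedules for diffusion sampling.
arXiv:2607.26285, 2026.

\end{thebibliography}

\end{document}
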